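\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\ket}[1]{\vert#1\rangle}
\newcommand{\bra}[1]{\langle#1\vert}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\mRB}{\hat\mu^n_{RB}}
\newcommand{\mB}{\hat\mu^n_{B}}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The second-order term of the algorithmic quantum capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Oskouei and Mancini replaced von Neumann entropy by G\'acs complexity in the coherent information, and stated that the quantum capacity of a semi-computable channel is unchanged. We ask how accurate this replacement is for $n$ channel uses. We work with their reference-system definition, with complexities conditioned on $n$. For every finite-dimensional channel, computable or not, the two maximized quantities differ by $O(\log n)$.

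Our main result shows that this order cannot be improved, and finds the leading term for $q$-dimensional dephasing channels with a strictly positive noise distribution $p$. The difference is $\kappa(p)K_n+o(K_n)+O(1)$. Here $K_n$ is the Kolmogorov complexity of $p$ to precision $n^{-1/2}$, and $\kappa(p)$ is the least loss of coherent information per classical bit sent through the channel. For almost every $p$ the difference is asymptotic to $\frac{q-1}{2}\kappa(p)\log n$ along powers of two, with $0<\kappa(p)<1$. If no nontrivial cyclic shift fixes $p$, the difference is bounded exactly when $p$ is computable. For qubits we obtain $\kappa$ in closed form.
\end{abstract}

\textit{Keywords:} Algorithmic complexity, coherent information, dephasing channels, strong data processing

\section{Introduction}

The quantum capacity $Q_c(\Phi)$ of a channel $\Phi$ is the growth rate of the largest coherent information of $\Phi^{\otimes n}$ \cite{devetak,wilde}. Coherent information is a difference of two von Neumann entropies, and entropy measures the cost of compressing a state that is already known. G\'acs complexity \cite{Gacs}, which is built from a universal semi-density matrix, also charges for describing the state.

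Oskouei and Mancini \cite{OM} used it to define an algorithmic coherent information and its rate $QG_c(\Phi)$. Their Theorem 3.2 states that $QG_c(\Phi)=Q_c(\Phi)$ for semi-computable channels, so that the two maxima at block length $n$ differ by $o(n)$. They also discussed the approximation of $Q_c$, for which a general algorithm with error control has since been ruled out \cite{uncomp}. Here we study the first statement. Its motivation is that a computer cannot hold arbitrary real numbers, yet its hypothesis confines it to countably many channels. One would like to know what the real parameters of a typical channel cost.

The theory of universal coding suggests an answer. A source with $k$ unknown parameters costs an extra $\frac k2\log n$ bits \cite{Ris,CB}, and for an individual source the description length of the parameters replaces this term \cite{BC}. Logarithmic terms of the same kind govern the universal compression of quantum states \cite{Hay,HMWY} and the description of $n$ uses of a channel from a regular family \cite{YCH}. The present problem has an additional feature. The input is optimized and may depend on the channel, so the sender can give up some coherent information in order to tell the receiver about the noise. We shall see that this changes the coefficient.

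Let $g_n(\Phi)$ be the difference between the standard and the algorithmic maximum. An elementary argument gives $0\le g_n(\Phi)\le O(\log n)$ for every finite-dimensional channel. Thus the equality of rates needs no computability assumption. Our main result is a lower bound, together with a matching construction, for the dephasing channel $\Phi_p$ with strictly positive noise distribution $p$ on $\Z_q$:
$$
g_n(\Phi_p)=\kappa(p)\,K_n(p)+o(K_n(p))+O(1),\qquad K_n(p):=K(\lfloor\sqrt n\,p\rfloor\mid n).
$$
The number $1-\kappa(p)$ is a strong data processing constant, in the sense of Ahlswede and G\'acs \cite{AG}, of the map from the input to the environment. Equivalently, $\kappa(p)$ is the cheapest exchange rate in the trade-off between classical and quantum transmission studied by Devetak and Shor \cite{DS}. For a qubit with phase-flip probability $f$, almost every $f$ satisfies
$$
\limsup_{n\to\infty}\frac{g_n}{\log n}=\frac12-\frac{f(1-f)}{1-2f}\,\ln\frac{1-f}{f}.
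$$
So the coefficient varies continuously with the noise, and is not obtained by counting parameters. The main step is to show that an input of nearly maximal entropy cannot hide $p$ from the joint output, even if that input is uncomputable and chosen with knowledge of $p$. We know of no earlier lower bound on $g_n$ that grows with $n$. Our proofs use definitions from \cite{OM} but none of its theorems.

Section \ref{sec:pre} fixes the notation and lists the standard facts that we need. Section \ref{sec:info} proves the general bound and estimates the algorithmic information in the output of a dephasing channel. Section \ref{sec:cap} contains the main theorem, the evaluation of $\kappa$, and their consequences. Section \ref{sec:con} states what remains open.

\section{Preliminaries}\label{sec:pre}

All Hilbert spaces are finite dimensional, $\log$ has base 2, and $H$ is the Shannon entropy. For a density matrix $\rho$ and a positive matrix $\tau$ we write
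$$
S(\rho):=-\Tr\,\rho\log\rho,\qquad S(\rho,\tau):=\Tr\,\rho(\log\rho-\log\tau),\qquad F(\rho,\tau):=\|\sqrt\rho\sqrt\tau\|_1 .
$$
The relative entropy does not increase under channels, and does not increase when $\tau$ increases in the operator order. The fidelity $F$ is continuous and nondecreasing in $\tau$, and $F(XX^\dag,YY^\dag)=\|Y^\dag X\|_1$. By Uhlmann's theorem, $F(\rho,\tau)$ is the largest overlap of a purification of $\rho$ with a fixed purification of $\tau$ \cite{wilde}. It is known \cite{ML} that
\begin{equation}\label{eq:SF}
S(\rho,\tau)\ge-\log F(\rho,\tau)^2\ge-\log\Tr\,\tau .
\end{equation}

Suppose that $\Tr\,\tau\le1$. Let $\Pi$ be a projector with $a:=\Tr\,\Pi\rho>0$, and put $\rho_\Pi:=\Pi\rho\Pi/a$. Pinching by $\Pi$ and $I-\Pi$ gives $S(\rho,\tau)\ge aS(\rho_\Pi,\Pi\tau\Pi)-1$, because the binary entropy is at most 1 and the other block has nonnegative relative entropy. Since $F(\rho_\Pi,\Pi\tau\Pi)=F(\rho_\Pi,\tau)$, we obtain
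\begin{equation}\label{eq:pinch}
S(\rho,\tau)\ge-a\log F(\rho_\Pi,\tau)^2-1\ge-a\log\Tr(\Pi\tau)-1 .
\end{equation}

We denote conditional prefix complexity by $K(\cdot\mid n)$. The coding theorem \cite{LV} says that if $\nu(j\mid n)\ge0$ is lower semi-computable and $\sum_j\nu(j\mid n)$ is bounded uniformly in $n$, then
\begin{equation}\label{eq:coding}
-\log\nu(j\mid n)\ge K(j\mid n)-O(1).
\end{equation}

A vector or matrix is \emph{elementary} if its entries are algebraic. Fix an input system $A$, a reference $R$ of the same dimension, and an output system $B$. G\'acs \cite[Theorem 2]{Gacs} constructs positive matrices $\mRB$ of trace at most 1 on $n$ copies of $RB$ with two properties. Each is the limit of an increasing sequence of positive elementary matrices computable from $n$. Moreover, there is a constant $C$ such that
\begin{equation}\label{eq:univ}
\sigma\le C\,2^{K(\sigma\mid n)}\,\mRB
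\end{equation}
for every elementary density matrix $\sigma$. As in \cite{OM}, we put $\mB:=\Tr_R\,\mRB$. The G\'acs complexity of a state $\rho$ on either system is $G(\rho):=-\Tr\,\rho\log\hat\mu^n$, with the corresponding matrix $\hat\mu^n$. Applying \eqref{eq:univ} to the maximally mixed state shows that both matrices are invertible and that
\begin{equation}\label{eq:Gmax}
G(\rho_B)\le n\log\dim B+O(1).
\end{equation}

We follow G\'acs in treating $n$ as given, whereas \cite{OM} compresses one matrix on an infinite-dimensional space. Any convention whose matrices lie between constant multiples of $2^{-K(n)}\mRB$ and $\mRB$ changes $G$ by at most $K(n)+O(1)$. This is $O(\log\log n)$ when $n$ is a power of two, so our asymptotics along powers of two do not depend on the choice.

\section{Algorithmic Information at the Channel Output}\label{sec:info}

\begin{defn}
Let $\Phi$ be a channel from $A$ to $B$, let $\psi$ be a pure state on $n$ copies of $RA$, and let $\omega:=({\rm id}\otimes\Phi^{\otimes n})(\psi)$. The standard and algorithmic coherent informations are
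$$
I_c(\psi):=S(\omega_B)-S(\omega),\qquad IG_c(\psi):=G(\omega_B)-G(\omega).
$$
The \emph{gap} of $\Phi$ at block length $n$ is
$$
g_n(\Phi):=\max_\psi I_c(\psi)-\max_\psi IG_c(\psi).
$$
\end{defn}

The quantity $IG_c$ is that of \cite[Definition 3.2]{OM}.\footnote{Some proofs in \cite{OM} use the complexity of the environment in place of $G(\omega)$. Unlike the entropies, these two complexities need not agree. We treat only the quantity in the definition.} It is continuous in $\psi$, so restricting to elementary inputs does not change its supremum. It depends on the purification as well as on the input state. Our lower bounds hold for all purifications and our upper bounds use the canonical one, so the results hold under either reading.

Since $G(\rho)=S(\rho)+S(\rho,\hat\mu^n)$, monotonicity of the relative entropy gives
\begin{equation}\label{eq:diff}
I_c(\psi)-IG_c(\psi)=S(\omega,\mRB)-S(\omega_B,\mB)\ge0 .
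\end{equation}

\begin{thm}\label{th:general}
For every finite-dimensional channel, $0\le g_n(\Phi)\le O(\log(n+1))$. In particular $QG_c(\Phi)=Q_c(\Phi)$. If the Choi matrix of $\Phi$ is computable, then $g_n(\Phi)=O(1)$.
\end{thm}

\begin{proof}
The lower bound is \eqref{eq:diff}. Let $J$ be the Choi matrix, let $b:=\dim B$, and put $t:=1/(2n^2)$. Round $J$ to a Hermitian matrix $J'$ with rational real and imaginary parts, such that $\Tr_BJ'=I$ and $\|J'-J\|\le t/b$. This can be done with $K(J'\mid n)=O(\log(n+1))$, and with $K(J'\mid n)=O(1)$ if $J$ is computable. The matrix $(1-t)J'+tI/b$ is at least $(1-t)J$. It is therefore the Choi matrix of a channel $\Psi$ for which $\Psi-(1-t)\Phi$ is completely positive.

We have $\|\Phi^{\otimes n}-\Psi^{\otimes n}\|_\diamond=O(1/n)$. Conditional entropy changes by at most $O(\delta\log D+1)$ between states at trace distance $\delta$, where $D$ is the dimension of the unconditioned system \cite{AF}. Hence the coherent informations of $\Phi^{\otimes n}$ and $\Psi^{\otimes n}$ differ by $O(1)$ at every input.

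Given $n$ and $J'$, a grid search finds a rational density matrix whose canonical purification $\psi$ is within 1 of the optimum for $\Psi^{\otimes n}$. By \eqref{eq:univ}, its output under $\Phi^{\otimes n}$ obeys
$$
\omega\le(1-t)^{-n}({\rm id}\otimes\Psi^{\otimes n})(\psi)\le O(1)\,2^{K(J'\mid n)}\mRB .
$$
Thus $S(\omega,\mRB)\le K(J'\mid n)+O(1)$. Since $S(\omega_B,\mB)\ge0$, Eq.~\eqref{eq:diff} gives $g_n(\Phi)\le K(J'\mid n)+O(1)$.
\end{proof}

A lower semi-computable matrix of trace one is computable. So the last assertion covers the finite-dimensional semi-computable channels of \cite{OM}. We now turn to channels for which the logarithm is necessary.

\begin{defn}
Fix $q\ge2$ and $\zeta:=e^{2\pi i/q}$, and let $Z\ket x:=\zeta^x\ket x$ for $x\in\Z_q$. For a probability distribution $p$ on $\Z_q$, the dephasing channel is
$$
\Phi_p(\rho):=\sum_{z\in\Z_q}p(z)Z^z\rho Z^{-z}.
$$
We put $K_n(p):=K(\lfloor\sqrt n\,p\rfloor\mid n)$, where the integer part is taken in each coordinate.
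\end{defn}

For given $n$, the vector $\lfloor\sqrt n\,p\rfloor$ lies in a computable set of size $O(n^{(q-1)/2})$. Therefore
\begin{equation}\label{eq:Kmax}
K_n(p)\le\tfrac{q-1}2\log n+O(1).
\end{equation}

Write $\omega_{p,\psi}$ for the joint output of $\Phi_p^{\otimes n}$ on the input $\psi$. Let $P_\psi$ be the distribution on $\Z_q^n$ obtained by measuring the input systems in the standard basis. We call $\psi$ \emph{$\ell$-flat} if $P_\psi(x)<2^\ell q^{-n}$ for every $x$. The cyclic shifts act by $(T_tp)(z):=p(z-t)$.

The next theorem says that flat inputs cannot make different channels look alike, except for the shifts of $p$ that the sender can undo.

\begin{thm}\label{th:fid}
For all distributions $p,p'$ and all $\ell$-flat inputs $\psi,\psi'$,
$$
F(\omega_{p,\psi},\omega_{p',\psi'})\le2^{\ell/2}\exp\Big(-\frac n{16}\min_{t\in\Z_q}\|p-T_tp'\|_2^2\Big).
$$
\end{thm}

\begin{proof}
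For $z\in\Z_q^n$ put $Z^z:=Z^{z_1}\otimes\cdots\otimes Z^{z_n}$ and $p^n(z):=\prod_ip(z_i)$. Then $\omega_{p,\psi}=XX^\dag$, where $X$ has columns $\sqrt{p^n(z)}\,Z^z\ket\psi$. Let $D$ and $D'$ be the diagonal matrices of $p^n$ and $p'^n$. The fidelity equals $\|D'^{1/2}MD^{1/2}\|_1$, where
$$
M_{z',z}:=c(z-z'),\qquad c(y):=\bra{\psi'}Z^y\ket\psi .
$$
Write $\ket\psi=\sum_x\ket{v_x}_R\ket x_A$, and likewise for $\psi'$. Then $c(y)=\sum_x\langle v'_x|v_x\rangle\zeta^{x\cdot y}$. Parseval's identity and the Cauchy--Schwarz inequality give
$$
\sum_y|c(y)|^2=q^n\sum_x|\langle v'_x|v_x\rangle|^2\le q^n\sum_xP_\psi(x)P_{\psi'}(x)\le2^\ell .
$$

We pass to a weighted Hilbert--Schmidt norm, a device familiar from privacy amplification \cite{Renner}. The Schatten 4-norms of $D^{1/4}$ and $D'^{1/4}$ equal 1. H\"older's inequality with exponents $4,2,4$ therefore yields
$$
F(\omega_{p,\psi},\omega_{p',\psi'})^2\le\|D'^{1/4}MD^{1/4}\|_2^2=\sum_y|c(y)|^2\sum_z\sqrt{p^n(z)\,p'^n(z-y)} .
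$$
The inner sum is a product of $n$ factors. Each of them has the form
$$
\sum_{z\in\Z_q}\sqrt{p(z)\,T_tp'(z)}=1-\tfrac12\big\|\sqrt p-\sqrt{T_tp'}\big\|_2^2\le\exp\big(-\tfrac18\|p-T_tp'\|_2^2\big).
$$
Taking the square root of the resulting bound proves the claim.
\end{proof}

We now convert this separation into a statement about one individual channel. The input is not required to be computable.

\begin{thm}\label{th:reveal}
There is a constant $C_q$, independent of $n$, $p$ and $\psi$, such that $n\log q-H(P_\psi)\le K_n(p)$ implies
$$
S(\omega_{p,\psi},\mRB)\ge K_n(p)-(q+4)\log(K_n(p)+2)-C_q .
$$
\end{thm}

\begin{proof}
All constants in this proof are independent of $n,p,\psi$ and $\ell$. For $j\in\Z^q$ and an integer $\ell\ge1$, define
$$
\nu_\ell(j\mid n):=\sup F(\omega_{p',\psi'},\mRB)^2 .
$$
The supremum runs over rational distributions $p'$ with $\|\sqrt n\,p'-j\|_\infty<2$ and elementary $\ell$-flat unit vectors $\psi'$. It is zero if there are none, which is the case for all but finitely many $j$. Since $F$ is continuous and monotone, $\nu_\ell(j\mid n)$ is lower semi-computable in $\ell,j,n$.

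First we show that
\begin{equation}\label{eq:kraft}
\sum_j\nu_\ell(j\mid n)=O(\ell^{q/2}).
\end{equation}
For each $j$ with $\nu_\ell(j\mid n)>0$, choose an admissible output $\omega_j$ that attains at least half of the supremum. Fix a purification $\xi$ of $\mRB$, so that $\|\xi\|\le1$. Choose purifications $\phi_j$ of $\omega_j$ with $|\langle\phi_j|\xi\rangle|=F(\omega_j,\mRB)$. The sum of the squares of these overlaps is at most the norm of the Gram matrix of the $\phi_j$. That norm is at most the largest absolute row sum, so
$$
\sum_jF(\omega_j,\mRB)^2\le\max_j\sum_{j'}F(\omega_j,\omega_{j'}).
$$
The distributions $p_j,p_{j'}$ behind $\omega_j,\omega_{j'}$ satisfy $\sqrt n\,\|p_j-T_tp_{j'}\|_2\ge\|j-T_tj'\|_\infty-4$. By Theorem \ref{th:fid}, each row sum is at most
$$
q\sum_{v\in\Z^q}\min\Big\{1,\;2^{\ell/2}e^{-(\|v\|_\infty-4)_+^2/16}\Big\}.
$$
There are $O(\ell^{q/2})$ terms with $\|v\|_\infty\le4+4\sqrt\ell$. Every other term is at most $e^{-(\|v\|_\infty-4)^2/32}$, and these sum to $O(1)$. This proves \eqref{eq:kraft}. Applying \eqref{eq:coding} to $\sum_\ell\ell^{-q/2-2}\nu_\ell$ gives
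\begin{equation}\label{eq:nu}
-\log\nu_\ell(j\mid n)\ge K(j\mid n)-(q/2+2)\log\ell-O(1).
\end{equation}

Next we reduce the given input to a flat one. Put $P:=P_\psi$ and $k:=K_n(p)+2$. Under $P$, the variable $\log(q^nP(x))$ has mean at most $k-2$. Its negative part has mean at most 1, because $-s\log s\le1$ for $0\le s\le1$. By Markov's inequality, the set
$$
\Gamma:=\{x:P(x)\le2^{k^2}q^{-n}\}
$$
has probability $a\ge1-1/k\ge1/2$. Let $\Pi$ project onto the basis strings in $\Gamma$. The unit vector $\ket{\psi_\Gamma}:=\Pi\ket\psi/\sqrt a$ is $\ell$-flat for $\ell:=k^2+2$. Since $\Pi$ commutes with every $Z^z$, we have $\Pi\omega_{p,\psi}\Pi=a\,\omega_{p,\psi_\Gamma}$.

Take $j:=\lfloor\sqrt n\,p\rfloor$. The conditions defining $\nu_\ell$ are open and $(p,\psi_\Gamma)$ satisfies them, apart from being rational and elementary. By density and continuity, $F(\omega_{p,\psi_\Gamma},\mRB)^2\le\nu_\ell(j\mid n)\le1$. Now \eqref{eq:pinch} and \eqref{eq:nu} give
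$$
S(\omega_{p,\psi},\mRB)\ge(1-1/k)\big(K_n(p)-(q+4)\log k-O(1)\big)-1 .
$$
The theorem follows because $K_n(p)/k\le1$.
\end{proof}

\section{Algorithmic Capacity of Dephasing Channels}\label{sec:cap}

From now on $p$ is strictly positive. The channel $\Phi_p$ has the dilation $\ket x\mapsto\ket x\ket{e_x}$, with $\ket{e_x}:=\sum_z\sqrt{p(z)}\,\zeta^{xz}\ket z$. For a distribution $P$ on $\Z_q^n$ put
$$
E(P):=\sum_xP(x)\bigotimes_{i=1}^n\ket{e_{x_i}}\bra{e_{x_i}} .
$$
The environment is left in the state $E(P_\psi)$, so $S(\omega_{p,\psi})=S(E(P_\psi))$. Let $u$ be the uniform distribution on $\Z_q$, and put $Q_p:=\log q-H(p)$.

\begin{defn}
For a distribution $r$ on $\Z_q$, let
$$
D(r):=\log q-H(r),\qquad\Lambda(r):=Q_p-\big[H(r)-S(E(r))\big].
$$
The \emph{exchange rate} of $\Phi_p$ is $\displaystyle\kappa(p):=\inf_{r\ne u}\Lambda(r)/D(r)$.
\end{defn}

Here $\Lambda(r)$ is the coherent information lost by using the diagonal input $r$ in place of $u$. The number $D(r)$ is the classical capacity available by signalling with the shifts of $r$. The diagonal of $E(r)$ is $p$, and $E(u)={\rm diag}(p)$. Hence
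\begin{equation}\label{eq:Lambda}
\Lambda(r)=D(r)-S(E(r),E(u)).
\end{equation}
Monotonicity gives $\kappa(p)\ge0$, and a point mass $r$ gives $\kappa(p)\le1-H(p)/\log q<1$.

The following bound is a form of the single-letterization for dephasing channels in \cite{DS}. We include its short proof.

\begin{thm}\label{th:loss}
Let $\Delta(\psi):=n\log q-S(\omega_B)$, where $\omega=\omega_{p,\psi}$. Then
$$
n\log q-H(P_\psi)\le\Delta(\psi),\qquad I_c(\psi)\le nQ_p-\kappa(p)\Delta(\psi).
$$
In particular, $\max_\psi I_c(\psi)=nQ_p$.
\end{thm}

\begin{proof}
The diagonal of $\omega_B$ is $P_\psi$, which gives the first inequality. By definition, $S(E(r))\ge H(p)-(1-\kappa)D(r)$ for every $r$.

Draw $X_1,\dots,X_n$ from $P_\psi$ and prepare $E_i$ in the state $e_{X_i}$. The systems $E_{<i}$ are obtained from $X_{<i}$ by a channel. The chain rule and data processing give
\begin{align*}
S(\omega)&=\sum_iS(E_i|E_{<i})\ge\sum_iS(E_i|X_{<i})\\
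&\ge\sum_i\Big[H(p)-(1-\kappa)\big(\log q-H(X_i|X_{<i})\big)\Big]\ge nH(p)-(1-\kappa)\Delta(\psi).
\end{align*}
Subtracting this from $S(\omega_B)=n\log q-\Delta(\psi)$ proves the second inequality. The maximally entangled input attains $nQ_p$.
\end{proof}

We can now prove the main result.

\begin{thm}\label{th:main}
Let $p$ be a strictly positive distribution on $\Z_q$ and let $\varepsilon>0$. There are constants $C'_q$, independent of $p$, and $C_{p,\varepsilon}$ such that, for every $n$,
$$
\kappa(p)K_n(p)-(q+4)\log(K_n(p)+2)-C'_q\;\le\;g_n(\Phi_p)\;\le\;(\kappa(p)+\varepsilon)K_n(p)+C_{p,\varepsilon}.
$$
\end{thm}

\begin{proof}
Write $K:=K_n(p)$ and $\kappa:=\kappa(p)$. First we prove the lower bound. Fix any input $\psi$ and put $\Delta:=\Delta(\psi)$. By \eqref{eq:Gmax}, $S(\omega_B,\mB)\le\Delta+O(1)$. Together with \eqref{eq:diff} and Theorem \ref{th:loss}, this yields
\begin{equation}\label{eq:tradeoff}
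nQ_p-IG_c(\psi)\ge\kappa\Delta+\max\big\{0,\;S(\omega,\mRB)-\Delta-O(1)\big\}.
\end{equation}
If $\Delta\ge K$, the right side is at least $\kappa K$. If $\Delta<K$, Theorem \ref{th:reveal} applies, and the right side is at least
\begin{equation}\label{eq:small}
\kappa K+(1-\kappa)(K-\Delta)-(q+4)\log(K+2)-O(1).
\end{equation}
The second term is nonnegative, so the lower bound holds for every input.

\bigskip

For the upper bound, the sender transmits a shortest program for $\lfloor\sqrt n\,p\rfloor$. Constants may now depend on $p$ and on a fixed rational $\delta\in(0,1)$. Choose a rational distribution $r\ne u$ and a rational number $\lambda$ with
$$
\Lambda(r)\le(\kappa+\delta)D(r),\qquad D(r)/(1+\delta)\le\lambda<D(r).
$$
The classical channel that adds noise distributed as $r$ has capacity $D(r)$. By Shannon's coding theorem \cite{CT}, for every $k\ge k_0$ it has a code of length $L(k):=\lceil k/\lambda\rceil$ with $2^k$ messages and maximal error at most $\delta$. We find such a code from $k$ by exhaustive search. For $m\in\{0,1\}^k$, let $c(m)$ be the codeword. When $L(k)\le n$, let $\Pi_m$ project the first $L(k)$ output systems onto the decoding set of $m$.

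Let $w$ be a shortest self-delimiting program for $j:=\lfloor\sqrt n\,p\rfloor$ given $n$. Its length is $K$. Also $K(w\mid n)\ge K-O(1)$, since $w$ and $n$ determine $j$. Suppose first that $K\ge k_0$ and $L:=L(K)\le n$. We use the input
$$
\ket\psi:=\sum_x\sqrt{P(x)}\,\ket x_R\ket x_A,\qquad P:=T_{c(w)_1}r\otimes\cdots\otimes T_{c(w)_L}r\otimes u^{\otimes(n-L)} .
$$
Then $\omega_B={\rm diag}(P)$. The matrices $E(T_tr)$ and $E(r)$ are unitarily equivalent, so
\begin{equation}\label{eq:up1}
nQ_p-I_c(\psi)=L\Lambda(r)\le(1+\delta)(\kappa+\delta)K+O(1).
\end{equation}

Next put $\tilde p(z):=(j_z+1)/\sum_{z'}(j_{z'}+1)$. We have $\|p-\tilde p\|_\infty=O(n^{-1/2})$ and $\tilde p\ge p/(q+1)$. Bounding relative entropy by the $\chi^2$-divergence gives $S(p,\tilde p)=O(1/n)$. The states $\omega=\omega_{p,\psi}$ and $\sigma:=\omega_{\tilde p,\psi}$ are the images of $p^n$ and $\tilde p^n$ under the same preparation channel. Hence $S(\omega,\sigma)=O(1)$. The state $\sigma$ is elementary and is computed from $n$ and the self-delimiting program $w$, so $K(\sigma\mid n)\le K+O(1)$. By \eqref{eq:univ},
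\begin{equation}\label{eq:up2}
S(\omega,\mRB)\le K+O(1).
\end{equation}

Finally, for each $k$ the projectors $\Pi_m$ with $m\in\{0,1\}^k$ are orthogonal. Thus $m\mapsto\Tr(\Pi_m\mB)/(|m|+2)^2$, set to zero where $\Pi_m$ is undefined, is a lower semi-computable semi-measure given $n$. By \eqref{eq:coding},
$$
-\log\Tr(\Pi_w\mB)\ge K-2\log(K+2)-O(1).
$$
Since $\Tr(\Pi_w\omega_B)\ge1-\delta$, Eq.~\eqref{eq:pinch} implies
\begin{equation}\label{eq:up3}
S(\omega_B,\mB)\ge(1-\delta)K-2\log(K+2)-O(1).
\end{equation}
Inserting \eqref{eq:up1}--\eqref{eq:up3} into \eqref{eq:diff}, we get
$$
g_n(\Phi_p)\le\big[(1+\delta)(\kappa+\delta)+\delta\big]K+2\log(K+2)+O(1).
$$
For sufficiently small $\delta$ this is at most $(\kappa+\varepsilon)K+O(1)$.

In the remaining cases $K$ is bounded, because \eqref{eq:Kmax} allows $L(K)>n$ for only finitely many $n$. There we use the maximally entangled input. It has $I_c=nQ_p$ and satisfies \eqref{eq:up2} by the same argument, so $g_n(\Phi_p)=O(1)$.
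\end{proof}

The proof also describes the optimal inputs when $\kappa(p)>0$. By \eqref{eq:tradeoff}, \eqref{eq:small} and the upper bound, every maximizer of $IG_c$ has $\Delta(\psi)=K+o(K)+O(1)$. By Theorem \ref{th:loss}, every maximizer of $I_c$ has $\Delta(\psi)=0$. So an algorithmically optimal input must lower the output entropy by about the length of a description of the channel.

It remains to evaluate the coefficient. We call $p$ \emph{aperiodic} if $T_tp\ne p$ for every $t\ne0$ in $\Z_q$.

\begin{thm}\label{th:kappa}
If $p$ is strictly positive and aperiodic, then $\kappa(p)>0$. For $q=2$ and $p=(1-f,f)$ with $0<f<1$ and $f\ne1/2$,
$$
\kappa(p)=1-\frac{2f(1-f)}{1-2f}\,\ln\frac{1-f}f .
$$
\end{thm}

\begin{proof}
The ratio defining $\kappa$ does not depend on the base of the logarithm, so we use natural logarithms here. Put $a_t:=\sum_xr(x)\zeta^{xt}$ and $|a|^2:=\sum_{t\ne0}|a_t|^2=q\|r-u\|_2^2$. Then $D(r)\le|a|^2$, and $D(r)=\frac12|a|^2+O(|a|^3)$ near $u$.

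The entries of $E(r)$ are $\sqrt{p(z)p(z')}\,a_{z-z'}$. Let ${\cal L}$ denote the logarithmic mean, which is at least the geometric mean. Expanding the relative entropy to second order gives
\begin{align*}
S(E(r),E(u))&=\frac12\sum_{z\ne z'}\frac{p(z)p(z')\,|a_{z-z'}|^2}{{\cal L}(p(z),p(z'))}+O(|a|^3)\\
&\le\frac12\sum_{t\ne0}|a_t|^2\sum_z\sqrt{p(z)p(z-t)}+O(|a|^3).
\end{align*}
By aperiodicity, each inner sum is smaller than 1. Hence \eqref{eq:Lambda} gives $\Lambda(r)\ge c|a|^2$ near $u$, for some $c>0$.

The quantity $H(r)-S(E(r))$ is the conditional entropy $S(X|E)$, which is concave in $r$. Thus $\Lambda$ is convex, with $\Lambda(u)=0$. The local bound therefore extends to the whole simplex with a smaller positive $c$, and $\kappa(p)>0$.

\bigskip

Now let $q=2$, $s:=|1-2f|$ and $v:=(r(0)-r(1))^2$. Let $\varphi(v)$ be $\ln2$ minus the entropy of a qubit whose Bloch vector has squared length $v$. Then
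$$
2\varphi'(v)=A(v):=\frac{{\rm artanh}\sqrt v}{\sqrt v},\qquad A(0)=1.
$$
The Bloch vector of $E(r)$ has squared length $s^2+(1-s^2)v$. By \eqref{eq:Lambda},
\begin{equation}\label{eq:ratio}
1-\kappa(p)=\sup_{0<v\le1}\frac{\varphi(s^2+(1-s^2)v)-\varphi(s^2)}{\varphi(v)} .
\end{equation}

We claim that $y\mapsto\ln A(1-e^{-y})$ is concave on $[0,\infty)$. Substituting $y=2\ln\cosh(\theta/2)$ gives $A=(\theta/2)\coth(\theta/2)$, and
$$
\frac{d\ln A}{dy}=\frac{\sinh\theta-\theta}{\theta(\cosh\theta-1)}=\frac{\sum_{m\ge1}\frac1{2m+1}\,\theta^{2m}/(2m)!}{\sum_{m\ge1}\theta^{2m}/(2m)!}.
$$
This is a weighted mean of $1/(2m+1)$. Its derivative in $\ln\theta$ is the covariance of $1/(2m+1)$ and $2m$ under the same weights, which is negative. This proves the claim.

A concave function on $[0,\infty)$ that vanishes at zero is subadditive. Hence
$$
A(s^2+(1-s^2)v)\le A(s^2)A(v).
$$
Integrating in $v$ bounds the quotient in \eqref{eq:ratio} by $(1-s^2)A(s^2)$, and this value is approached as $v\to0$. Substituting $s=|1-2f|$ gives the formula.
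\end{proof}

\begin{thm}\label{th:cons}
Fix $q\ge2$.
\begin{enumerate}
\item For strictly positive aperiodic $p$, the sequence $g_n(\Phi_p)$ is bounded if and only if $p$ is computable.
\item For Lebesgue-almost every $p$,
$$
\limsup_{n\to\infty}\frac{g_n(\Phi_p)}{\log n}=\lim_{k\to\infty}\frac{g_{2^k}(\Phi_p)}k=\frac{q-1}2\,\kappa(p)>0 .
$$
\end{enumerate}
\end{thm}

\begin{proof}
If $p$ is computable, Theorem \ref{th:general} bounds the gap. Conversely, if the gap is bounded, Theorems \ref{th:main} and \ref{th:kappa} show that $K_n(p)$ is bounded. Taking $n=4^k$, the first $k$ binary digits of each $p(z)$ have bounded complexity given $k$. A real number with this property is computable, by the theorem of Meyer published in \cite{Lov}.

For the second assertion, each value of $\lfloor\sqrt n\,p\rfloor$ is taken on a set of measure $O(n^{-(q-1)/2})$. Fewer than $2^{m+1}$ values have complexity at most $m$ given $n$. Hence the set of $p$ with
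$$
K_{2^k}(p)\le\tfrac{q-1}2\,k-2\log k
$$
has measure $O(k^{-2})$. By the Borel--Cantelli lemma and \eqref{eq:Kmax}, $K_{2^k}(p)/k\to(q-1)/2$ almost everywhere. Almost every $p$ is strictly positive and aperiodic. The assertion now follows from \eqref{eq:Kmax} and Theorems \ref{th:main} and \ref{th:kappa}.
\end{proof}

\section{Conclusion}\label{sec:con}

The equality of the algorithmic and standard quantum capacities extends to all finite-dimensional channels, with an $O(\log n)$ error at block length $n$ (Theorem \ref{th:general}). This is as far as it can be improved: almost every dephasing channel has an error of that order (Theorem \ref{th:cons}). Among strictly positive aperiodic dephasing channels, computability is exactly the condition for a bounded error.

For strictly positive dephasing noise, the leading term is the description length of the channel multiplied by the price of a classical bit in coherent information (Theorem \ref{th:main}). The lower bound shows that no other use of the input does better to leading order.

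We have not determined the leading term for general channels. Two further effects can enter there. The optimal output state may already reveal some parameters at no cost, and superadditivity may lower the exchange rate. It is also open whether the $o(K_n)$ error in our upper bound can be reduced to the $O(\log K_n)$ of the lower bound.

\end{document}
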